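# Embedding Complexity and the Limits of Rewriting

Claude

*Autonomous unpublished manuscript*

## Two Easy Solution Spaces Whose Union Is Hard in Every Weight-Independent Linearization

**Abstract**

Cieslik, Dress, Huber and Moulton proposed to solve a discrete optimization problem by rewriting its solution space as a subset of a product of small sets and running a dynamic-programming scheme on that subset. The least total size of such a scheme is the embedding complexity, and a good rewriting can lower it exponentially. We show that even the best rewriting can fail on a problem that dynamic programming solves easily.

We construct two subsets of $\{0,1\}^n$, each of embedding complexity $O(n^{5/3})$, whose union has embedding complexity $2^{\Omega(n^{1/3})}$ under every rewriting that describes each solution once and serves all linear objective functions. For this union, the bound is tight up to the constant in the exponent.

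More generally, for every fixed $N$, we construct a union of $N$ such sets and a distribution of weights with the following property. If a subspace is chosen in advance, is rewritten with at most $K\le N$ descriptions per solution, and then has complexity $2^{o(n^{1/3})}$, it contains the optimum with probability at most $K/N+o(1)$. Discarding all but $K$ of the sets attains $K/N$.

**Keywords:** Discrete optimization, dynamic-programming schemes, embedding complexity, linearization, heuristics, lower bounds, decomposable circuits, communication complexity.

## 1 Introduction

A lower bound for a method of optimization is of limited use if it disappears once the problem is written down differently. This is a particular concern for the method of Cieslik, Dress, Huber and Moulton [7], which has two stages. First, each solution is replaced by a list of features from which its score can be computed additively. Then the set of all these lists is searched by a dynamic-programming scheme. The embedding complexity measures the second stage, while the features are left to the user.

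Their choice matters. We will see that the linearization of pairwise alignment in [7] has exponential embedding complexity, whereas another one has polynomial complexity. In fact, every problem whose partition function has a short subtraction-free computation admits a good rewriting. One might therefore hope that suitable features make the method as strong as dynamic programming in general.

We show that they do not. Throughout, the solutions are 0/1 vectors, and the same features have to serve all linear objective functions. Under these conventions, rewriting cannot imitate the step of solving two problems and keeping the better answer:

- There are two subsets of $\{0,1\}^n$ of embedding complexity $O(n^{5/3})$ such that the best rewriting of their union, with one description per solution, has embedding complexity $2^{\Theta(n^{1/3})}$.
- For every fixed $K$, allowing $K+1$ descriptions per solution instead of $K$ can reduce the complexity from $2^{\Theta(n^{1/3})}$ to $O(n^{5/3})$.
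- Passing to a fixed subspace that probably contains the optimum, the model of heuristics suggested in [7], does not help. For our union of two sets and a suitable distribution of weights, with one description per solution and complexity $2^{o(n^{1/3})}$, the success probability is at most $1/2+o(1)$. Ignoring one of the sets gives $1/2$.

Much has been learned since [7]. Its running time for Steiner's problem has been improved by algebraic means [3], and there are strong lower bounds for dynamic programs built from minima and sums (see e.g. [10, 11, 13]). Such bounds cannot give our result, since our problem has a small dynamic program.

The closest earlier work concerns decomposable circuits, or DNNFs [8]. A scheme whose features are the coordinates is essentially a *structured* DNNF, and lower bounds for these use rectangles that all split the coordinates in the same way [15, 19]. Lower bounds for *deterministic* DNNFs use rectangles that are pairwise disjoint. In this way, a separation of order $2^{\Omega(\sqrt n)}$ from general DNNFs was derived in [5] from work of Sauerhoff [17]; see [20] for recent progress. Rewritings with one description per solution simulate both models with polynomial overhead, and their rectangles need have neither property. Our exponent is smaller than that in [5], but the bound holds for this common generalization. We know of no earlier superpolynomial separation of it from general DNNFs. Related in spirit is the separation by Bollig and Woelfel [4] of nondeterministic read-once branching programs from well-structured graph-driven ones, whose variable order depends on the input in a restricted way.

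Section 2 defines rewritings and shows what they can achieve. Section 3 recovers a decomposition of the original coordinates from an arbitrary rewriting, and Section 4 treats unions of rectangles with few overlaps. The example is described in Section 5, and the lower bound is proved in Section 6.

## 2 Rewritings and Their Complexity

We write $[k]:=\{1,\dots,k\}$ and take logarithms to base 2.

### 2.1 Dynamic-Programming Schemes

We recall the definitions of [7, Section 4]. Let $E$ be a finite set of at least two *localities*, and let $(P_e)_{e\in E}$ be finite sets. A *binary hierarchy* $\mathcal F$ on $E$ consists of the leaf sets of the subtrees of a rooted binary tree with leaf set $E$. Each member $F$ of $\mathcal F^*:=\{F\in\mathcal F\mid \#F>1\}$ is the disjoint union of its two *children* $F_1,F_2$.

A *scheme* consists of

- a binary hierarchy $\mathcal F$,
- a finite set $P_F$ of *states* for every $F\in\mathcal F$, where $P_{\{e\}}=P_e$, and
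- a set $R_F\subseteq P_F\times P_{F_1}\times P_{F_2}$ of *transitions at $F$* for every $F\in\mathcal F^*$.

A *run* is a family $\rho=(\rho_F)_{F\in\mathcal F}$ of states with $(\rho_F,\rho_{F_1},\rho_{F_2})\in R_F$ for all $F\in\mathcal F^*$. It *uses* these transitions and *lies over* $\pi=(\rho_{\{e\}})_{e\in E}$. The scheme is a scheme *for* the set $R\subseteq\prod_e P_e$ of all $\pi$ over which some run lies. Its *size* is $\sum_{F\in\mathcal F^*}\#R_F$, and the *embedding complexity* $\operatorname{embc}(R)$ is the least size of a scheme for $R$.

If two runs $\rho,\rho'$ have the same state at $F$, we can *splice $\rho$ into $\rho'$ at $F$*: take the states of $\rho$ on the subsets of $F$ and those of $\rho'$ elsewhere. The result is a run, and each of its transitions is used by $\rho$ or by $\rho'$.

### 2.2 Rewritings

Let $V$ be a set of $n$ coordinates and let $X\subseteq\{0,1\}^V$. The problem is to minimize $\langle c,x\rangle$ over $x\in X$ for given weights $c\in\mathbb R^V$.

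A *rewriting* of $X$ is a set $R\subseteq\prod_{e\in E}P_e$ together with maps $\varphi_e:P_e\to\mathbb R^V$ such that
$$\varphi(\pi):=\sum_{e\in E}\varphi_e(\pi_e)$$
maps $R$ onto $X$. Its *multiplicity* is the largest number of elements of $R$ with the same image. We put
$$\operatorname{embc}_K(X):=\min\bigl(\operatorname{embc}(R)\mid (R,\varphi)\text{ is a rewriting of $X$ of multiplicity at most }K\bigr).$$
The *plain* rewriting has $E=V$, $P_v=\{0,1\}$ and $R=X$.

Multiplicity one is exactly what the procedure of [7, Section 2.2] produces when the same feature maps $p_e:X\to P_e$ serve all weights. Indeed, each coordinate function then has the form $x_v=\sum_e s^v_e(p_e(x))$. With $\varphi_e:=(s_e^v)_{v\in V}$, the map $\varphi$ is inverse to $x\mapsto(p_e(x))_{e\in E}$. Conversely, if $\varphi:R\to X$ is bijective, the components of its inverse are feature maps with local scores $\langle c,\varphi_e(\cdot)\rangle$. Multiplicity $K$ allows us to start from a solution space in which each $x$ has up to $K$ descriptions.

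The multiplicity counts elements of $R$, not runs. Arbitrarily many runs may lie over the same $\pi$.

**Remark 2.1** In [7], the maximum and the average of the numbers $\#R_F$ are offered as alternatives to their sum. When $E$ is free, only the sum is meaningful. With one locality for each solution, $R$ is the set of unit vectors, and three transitions at each $F$ suffice.

### 2.3 What Rewriting Can Achieve

Write $z^x:=\prod_v z_v^{x_v}$. The substitution $z_v=\exp(-\beta c_v)$ turns $\sum_{x\in X}z^x$ into the partition function.

**Proposition 2.2** *Suppose that a polynomial $\sum_{x\in X}k_xz^x$ with $1\le k_x\le K$ can be computed from the variables and the constant $1$ by $s$ additions and multiplications. Then $\operatorname{embc}_K(X)\le(s+n)^{O(1)}$.*

*Proof:* We use the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [18], which introduces no subtractions. It yields a circuit of size $(s+n)^{O(1)}$ for the same polynomial with $O(\log n)$ layers. After padding with factors $1$, the lowest layer consists of the variables and $1$. Every other gate is a sum, with positive integer coefficients, of products of two gates of the preceding layer.

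Take the complete binary hierarchy of the same depth, which has $n^{O(1)}$ members. Its states are the gates of the corresponding layers, with only the output gate at $E$. Its transitions are the triples $(g,g_1,g_2)$ for which $g_1g_2$ is a term of $g$. Let $\varphi_e$ send a variable or $1$ to its exponent vector. When the circuit is expanded, each run over $\pi$ contributes a positive integer multiple of $z^{\varphi(\pi)}$, and there are no other terms. Hence $\varphi(R)=X$, and $x$ has at most $k_x$ preimages. ∎

A deterministic DNNF for $X$ gives such a computation with $K=1$: make it smooth [8] and replace the negative literals by $1$. So $\operatorname{embc}_1$ is polynomially bounded in $n$ and the size of a deterministic DNNF.

**Remark 2.3** The alignment example in [7, Section 2.3] has a 0/1 locality for each pair of positions and a gap locality for each position. For two sequences of length $k$, its embedding complexity is at least $2^{k/3}$.

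Indeed, every binary hierarchy has a member $F$ containing between $2k/3$ and $4k/3$ gap localities. Thus at least $k/3$ positions of one sequence have their gap locality in $F$, and at least $k/3$ positions of the other have it outside $F$. Match $\lceil k/3\rceil$ of the former with as many of the latter so as to form an alignment. Every subset of these pairs is again an alignment. Runs for two different subsets cannot share their state at $F$, since splicing would declare exactly one position of some pair to be a gap.

On the other hand, recursion on the last matched pair computes $\sum_x z^x$ in polynomially many steps. So $\operatorname{embc}_1$ is polynomial for this problem.

## 3 The Coordinates Controlled by a State

The localities of a rewriting need have no visible relation to the coordinates. In this section, we show that every run nevertheless decomposes $V$ hierarchically, and that runs over the same $\pi$ constrain each other. Sums of sets inside 0/1 polytopes are analyzed for a related purpose in [10].

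Fix a rewriting $(R,\varphi)$ and a scheme for $R$. Delete all states and transitions that occur in no run. If $\rho$ lies over $\pi$, put $x(\rho):=\varphi(\pi)$. For $F\in\mathcal F$ and $q\in P_F$, let $R(F,q)$ be the set of all $\pi$ over which lies a run with state $q$ at $F$. Put $\varphi_F(\pi):=\sum_{e\in F}\varphi_e(\pi_e)$, and define
$$Y(F,q):=\{v\in V\mid \pi\mapsto\varphi_F(\pi)_v\text{ is not constant on }R(F,q)\}\qquad(F\ne E),$$
and $Y(E,q):=V$. For a run $\rho$, we abbreviate $Y^\rho_F:=Y(F,\rho_F)$. Finally, $[x,x']_Y$ denotes the vector that agrees with $x$ on $Y$ and with $x'$ elsewhere.

**Lemma 3.1**

*(i) If $\rho''$ arises by splicing $\rho$ into $\rho'$ at $F$, then $x(\rho'')=[x(\rho),x(\rho')]_{Y^\rho_F}$.*

*(ii) For every run $\rho$, the sets $Y^\rho_{\{e\}}$ are empty. Moreover, $F'\subseteq F$ implies $Y^\rho_{F'}\subseteq Y^\rho_F$, and $F'\cap F=\emptyset$ implies $Y^\rho_{F'}\cap Y^\rho_F=\emptyset$.*

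*(iii) If $(q,q_1,q_2)\in R_F$ and $v\in Y(F,q)-\bigl(Y(F_1,q_1)\cup Y(F_2,q_2)\bigr)$, then $x(\rho)_v$ is the same for all runs $\rho$ that use this transition.*

*(iv) If $q,q'\in P_F$ and $v\in Y(F,q)-Y(F,q')$, then $\varphi(\pi)_v$ is constant on $R(F,q)\cap R(F,q')$.*

*Proof:* Let $I$ and $O$ be the sets of values that the $v$-th coordinates of $\varphi_F$ and of $\varphi-\varphi_F$ take on $R(F,q)$. Splicing shows that $I+O\subseteq\{0,1\}$. Two sets of at least two real numbers each have at least three sums. Therefore
$$v\in Y(F,q)\ \Longrightarrow\ (\varphi-\varphi_F)_v\text{ is constant on }R(F,q). \tag{1}$$
This also holds for $F=E$, where $\varphi-\varphi_F=0$.

Assertion (i) follows from (1) for the coordinates in $Y^\rho_F$, and from the definition of $Y^\rho_F$ for the others. In (iii), each summand of $\varphi=\varphi_{F_1}+\varphi_{F_2}+(\varphi-\varphi_F)$ has a constant $v$-th coordinate. In (iv), $(\varphi-\varphi_F)_v$ is constant on $R(F,q)$, and $(\varphi_F)_v$ is constant on $R(F,q')$.

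The first claim in (ii) is immediate. Let $F'\ne E$ and $v\in Y^\rho_{F'}$. By splicing a suitable run into $\rho$ at $F'$, we can change $(\varphi_{F'})_v$. For $F\supseteq F'$, this preserves the state at $F$ and changes $(\varphi_F)_v$, so $v\in Y_F^\rho$. The amount of the change must be $1-2x(\rho)_v$. If $v$ also belonged to $Y_F^\rho$ for some $F$ disjoint from $F'$, we could make two such changes at once and leave $\{0,1\}$. ∎

**Remark 3.2** Restrict the points of $\varphi(R(F,q))$ to $Y(F,q)$. By (i)–(iii), the resulting set is a union, over the transitions $(q,q_1,q_2)$, of the product of the corresponding sets for $q_1$ and $q_2$ with a single point. Thus a scheme of size $S$ for any rewriting yields a DNNF of size $O(nS)$. Conversely, Proposition 2.2 applies to every smooth DNNF if $K$ is unrestricted. So, up to polynomials, rewritings of unlimited multiplicity are as strong as general DNNFs and no stronger.

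## 4 Unions of Rectangles with Few Overlaps

Let $\mathcal A,\mathcal B$ be finite sets. A *rectangle* is a set $C\times D$ with $C\subseteq\mathcal A$ and $D\subseteq\mathcal B$. The first lemma is the halving argument of Aho, Ullman and Yannakakis [1]. We include the proof because our two sets need not cover $\mathcal A\times\mathcal B$.

**Lemma 4.1** *Let $W$ be a union of fewer than $2^d$ rectangles, let $W'$ be a union of at most $s$ rectangles, and suppose that $W\cap W'=\emptyset$. Then $\mathcal A\times\mathcal B$ can be partitioned into at most $(s+1)^d$ rectangles, each of which misses $W$ or $W'$.*

*Proof:* We use induction on $d$. For $d=0$, the set $W$ is empty.

Let $C\times D$ be one of the rectangles of $W'$. No rectangle of $W$ meets both of the strips $C\times\mathcal B$ and $\mathcal A\times D$. So one of these strips meets fewer than $2^{d-1}$ rectangles of $W$. Choose such a strip for every rectangle of $W'$, and cut these strips off $\mathcal A\times\mathcal B$ one after another. What remains is a rectangle missing $W'$. The at most $s$ pieces cut off are rectangles to which the induction hypothesis applies. This gives at most $1+s(s+1)^{d-1}\le(s+1)^d$ parts. ∎

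We need a version for overlapping sets. A related situation, in which each point lies in few *rectangles*, is studied in [12]. Here the rectangles within one set may overlap freely.

**Lemma 4.2** *Let $1\le K\le N$, and let each of $W_1,\dots,W_N$ be a union of fewer than $2^d$ rectangles. If no point lies in more than $K$ of these sets, then $\mathcal A\times\mathcal B$ can be partitioned into at most $2^{N^3d^2}$ rectangles, each of which meets at most $K$ of them.*

*Proof:* Suppose that $k+1$ of the sets, where $1\le k\le K$, have no common point in a rectangle $Q$. Apply Lemma 4.1 inside $Q$ to one of them and the intersection of the other $k$. This intersection is a union of fewer than $2^{Kd}$ rectangles, so $Q$ is split into at most $2^{Kd^2}$ parts. Each part misses the first set or contains no common point of the other $k$.

Now let $Q$ meet more than $K$ of the sets, and select $K+1$ sets that it meets. After at most $K$ rounds of the above splitting, every part misses one of the selected sets. Doing this at most $N-K$ times, starting from $\mathcal A\times\mathcal B$, gives the required partition. It has at most $2^{K^2(N-K)d^2}$ parts. ∎

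Next, let $\ell\ge2$ and $r:=4\ell-1$. For $i=0,1$, let $\sigma_i$ be the uniform distribution on the pairs of $\ell$-subsets of $[r]$ with exactly $i$ common elements. We use Razborov's lemma [16] in the sharper form of Braun, Fiorini, Pokutta and Steurer [6, Lemma 4]: there is an absolute constant $\gamma\ge0$ such that
$$\sigma_1(Q)\ \ge\ (1-\varepsilon)\,\sigma_0(Q)-\ell^{\gamma}\,2^{-\varepsilon^2\ell/12} \tag{2}$$
for all $0<\varepsilon<1$ and all rectangles $Q$ of pairs of subsets of $[r]$. (We have rounded their constant $16\ln2$ up to $12$.)

Let $\mathcal A=\mathcal B$ be the set of $N$-tuples of subsets of $[r]$. Under the distribution $\nu_0$ on $\mathcal A\times\mathcal B$, the pairs $(a_i,b_i)$, $i\in[N]$, are independent with distribution $\sigma_0$. The distribution $\nu_j$, $j\in[N]$, is defined in the same way, except that $(a_j,b_j)$ has distribution $\sigma_1$.

**Proposition 4.3** *If $W_1,\dots,W_N\subseteq\mathcal A\times\mathcal B$ satisfy the assumptions of Lemma 4.2, then for all $0<\varepsilon<1$,*
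$$\frac1N\sum_{j=1}^N\nu_j(W_j)\ \le\ \frac KN+\varepsilon+\eta,\qquad\text{where }\ \eta:=\ell^\gamma\,2^{N^3d^2-\varepsilon^2\ell/12}.$$

*Proof:* Fixing all pairs but the $j$-th turns a rectangle into a rectangle. By averaging, (2) therefore holds with $\nu_j,\nu_0$ in place of $\sigma_1,\sigma_0$. For each part $Q$ of the partition in Lemma 4.2, choose a set $J(Q)$ of $N-K$ indices $j$ with $Q\cap W_j=\emptyset$. Then
$$\sum_{j=1}^N\bigl(1-\nu_j(W_j)\bigr)\ \ge\ \sum_Q\sum_{j\in J(Q)}\nu_j(Q)\ \ge\ (N-K)(1-\varepsilon-\eta),$$
and the claim follows. ∎

## 5 The Parity Problem

Let $N,m\ge2$, and put $\ell:=N^3m^2$ and $r:=4\ell-1$. A point $x=(A,B,U_1,\dots,U_N)$ consists of $N+2$ matrices with entries in $\{0,1\}$:

- $A$ and $B$ have $m$ rows, and their columns are indexed by $([N]\times[r])\cup\{0\}$;
- $U_1,\dots,U_N$ have $m$ rows and $m$ columns.

The set $V$ of all positions has $n=2m(Nr+1)+Nm^2=\Theta(N^4m^3)$ elements. We call a set of positions *even* or *odd* according to the sum of its entries. Put
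$$a_j:=\{h\in[r]\mid\text{column $(j,h)$ of $A$ is odd}\},$$
define $b_j$ from $B$ in the same way, and write $a=(a_1,\dots,a_N)$ and $b=(b_1,\dots,b_N)$.

For $j\in[N]$, the *$j$-lines* are the rows of $A$, of $B$ and of $U_j$, and the columns of all $U_i$ with $i\ne j$. They partition $V$, and each matrix contains $m$ of them. We define
$$X_j:=\{x\mid\text{all $j$-lines are even and }a_j\cap b_j\ne\emptyset\},\qquad X:=X_1\cup\dots\cup X_N.$$

The matrices $U_i$ force different sets $X_j$ to be searched in incompatible orders. A description of a typical solution will thus commit itself to one index $j$. The matrices $A$ and $B$ make it hard to choose this index consistently.

Several of these ingredients have precedents. Rows are played off against columns in [17]. That unique solutions yield selection procedures is an idea from [9], and selection is studied as a communication problem in [2]. Redundant encodings are used in [14, 19] to transfer bounds from one partition of the coordinates to all balanced partitions.

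To define a distribution $\mu_j$, first draw $(a,b)$ from $\nu_j$. Then choose, independently and uniformly,

- $A$ and $B$ among the matrices with even rows that give these values of $a$ and $b$, and
- each $U_i$ among the $2^{(m-1)^2}$ matrices whose rows and columns are all even.

The resulting point lies in $X_j$ and in no other $X_i$. Put $\mu:=\frac1N\sum_j\mu_j$.

If $y$ is drawn from $\mu$ and $c_v:=1-2y_v$, then $y$ is the unique minimizer of $\langle c,x\rangle$ on $X$. Hence $\mu(X')$ is the probability that a fixed subspace $X'\subseteq X$ contains the optimum for these random weights.

**Proposition 5.1**

*(i) If $J\subseteq[N]$ has $K\ge1$ elements, then $X_J:=\bigcup_{j\in J}X_j$ satisfies $\mu(X_J)=K/N$ and $\operatorname{embc}_K(X_J)\le16Krn$. For $K=1$, the plain rewriting satisfies this bound.*

*(ii) The plain rewriting of $X$ has embedding complexity at most $16Nrn\,2^m$.*

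*Proof:* (i) The value of $\mu(X_J)$ is clear. For each $j$, list $V$ as $v_{j,1},\dots,v_{j,n}$, one $j$-line after another. Put $E:=[n]$ and $P_e:=J\times\{0,1\}$, and let $\varphi_e(j,\xi)$ be $\xi$ times the unit vector of $v_{j,e}$. Let $R$ consist of the families $\bigl((j,x_{v_{j,e}})\bigr)_{e\in E}$ with $j\in J$ and $x\in X_j$. This is a rewriting of multiplicity at most $K$, and for $K=1$ it is the plain one up to renaming.

Use the hierarchy of singletons and initial segments. A state at an initial segment of length at least two records $j$, a guess $h$ for an element of $a_j\cap b_j$, and three parities. These are the parities of the entries read so far in the current line, in column $(j,h)$ of $A$, and in column $(j,h)$ of $B$. The transitions check that all localities carry the same $j$, that every completed line is even and, at the end, that both columns are odd. There are at most $8Kr$ states and $16Kr$ transitions at each segment.

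(ii) Read all matrices row by row, guess $j$ as well as $h$, and record in addition the $m$ column parities of the current matrix $U_i$. ∎

## 6 The Lower Bound for the Parity Problem

We now show that the probability $K/N$ in Proposition 5.1 cannot be increased appreciably without making the complexity exponential in $m$.

**Theorem 6.1** *There is an absolute constant $\kappa$ such that, for all $N,m\ge2$, all $1\le K\le N$, and every non-empty subset $X'$ of the set $X$ defined in Section 5,*
$$\mu(X')\ \le\ \frac KN+\kappa\,\frac{\log\bigl(m\cdot\operatorname{embc}_K(X')\bigr)}{m}.$$

*Proof:* Fix a rewriting of $X'$ of multiplicity at most $K$ and a scheme of size $S=\operatorname{embc}_K(X')$ for it. We use the notation of Section 3. There are at most $S$ pairs $(F,q)$ with $F\in\mathcal F^*$ and $q\in P_F$. Put
$$d:=\lceil\log(mS)\rceil,\qquad\lambda:=\sqrt{12(\gamma+2)}>4.$$
It suffices to prove $\mu(X')\le K/N+(\lambda+64)d/m$. We may therefore assume that $m\ge64$ and $\lambda d<m$. In particular, $d<m/4$.

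We say that a transition $t=(q,q_1,q_2)$ at $F$ *breaks* a row or column $L$ if $L$ is contained in none of the three sets
$$Y(F_1,q_1),\qquad Y(F_2,q_2),\qquad V-Y(F,q).$$
Call $t$ *$j$-good* if it breaks fewer than $d$ of the $j$-lines in each of the $N+2$ matrices. Call a run *$j$-good* if all its transitions are $j$-good, and put
$$G_j:=\{x(\rho)\mid\rho\text{ is a $j$-good run}\}.$$

**Step 1: Most solutions have good runs.** We claim that
$$\mu_j(X')\le\mu_j(G_j)+1/m. \tag{3}$$
Let $X(t)$ be the set of all $x(\rho)$ such that $\rho$ uses $t$. Since $S2^{-d}\le1/m$, it is enough to show that $\mu_j(X(t))\le2^{-d}$ whenever $t$ is not $j$-good.

So let $t$ break $d$ of the $j$-lines of a matrix $M$. If $M$ is $A$ or $B$, condition on $(a,b)$ and put $Z:=X(t)$. If $M$ is some $U_i$, condition on $A$ and $B$, and let $Z$ consist of the points of $X(t)$ with these two matrices. In the second case $Z\subseteq X_j$, because $j$ is the only index with $a_j\cap b_j\ne\emptyset$.

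In both cases, the $j$-lines of $M$ are even throughout $Z$. Moreover, by Lemma 3.1(i), $Z$ is closed under $(x,x')\mapsto[x,x']_Y$ for $Y=Y(F_1,q_1)$ and for $Y=Y(F_2,q_2)$.

Each of the $d$ broken lines $L$ has a non-empty proper subset $L^\circ$ whose parity is constant on $Z$. If $L$ contains a position $v$ as in Lemma 3.1(iii), take $L^\circ:=\{v\}$. Otherwise, one of the two sets $Y$ just mentioned meets $L$ without containing it, and we take $L^\circ:=L\cap Y$. For $x,x'\in Z$, the line $L$ is even both in $x'$ and in $[x,x']_Y$, so $L^\circ$ has the same parity in $x$ and in $x'$.

Under the conditional distribution, however, the parities of these $d$ sets are independent and uniform. Indeed, $M$ is uniform subject to prescribed row and column parities. Suppose that its $j$-lines are rows, the other case being symmetric. As $d<m$, there is a row $L_0$ besides the $d$ chosen ones. Given a chosen row $L$, pick a column that meets $L^\circ$ and a column that meets $L-L^\circ$. Flipping the four entries in which these columns meet $L$ and $L_0$ preserves the distribution. It changes the parity of $L^\circ$ and none of the other $d-1$ parities. Hence $Z$ has conditional probability at most $2^{-d}$, and (3) follows.

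**Step 2: A description determines the index.** Call a triple $(F,q,q')$ with $F\in\mathcal F^*$ and $q,q'\in P_F$ *discordant* if $Y(F,q)-Y(F,q')$ contains at least $m^2/16$ positions of some $U_i$. Call $U=(U_1,\dots,U_N)$ *exceptional* if it occurs in a point of $\varphi\bigl(R(F,q)\cap R(F,q')\bigr)$ for some discordant triple.

By Lemma 3.1(iv), each discordant triple prescribes at least $m^2/16$ entries of one matrix $U_i$, regardless of $A$ and $B$. There are at most $S^2\le2^{m/2}$ triples. For $U$ distributed as in Section 5, and since $m\ge64$, we get
$$\Pr[U\text{ is exceptional}]\ \le\ 2^{m/2}\cdot2^{\,m^2-m^2/16-(m-1)^2}\ \le\ 2^{m/2-2m}\ \le\ 1/m. \tag{4}$$
We claim that
$$\text{a point whose part $U$ is not exceptional lies in at most $K$ of the sets $G_j$.} \tag{5}$$
A point has at most $K$ preimages $\pi$. So it suffices to show that $U$ is exceptional whenever a $j$-good run $\rho$ and a $j'$-good run $\rho'$, with $j\ne j'$, lie over the same $\pi$. We work in the matrix $U_j$, whose rows are $j$-lines and whose columns are $j'$-lines.

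Choose a minimal $H\in\mathcal F$ such that $Y^\rho_H$ meets more than $3m/4$ rows. It exists because $Y^\rho_E=V$, and it is not a singleton. The transition of $\rho$ at $H$ breaks fewer than $m/4$ rows. So more than $m/2$ rows are contained in $Y^\rho_{H_1}$ or in $Y^\rho_{H_2}$. For one child $F$ of $H$, the set $Y:=Y^\rho_F$ therefore contains at least $m/4$ rows; in particular, $F\in\mathcal F^*$. By the minimality of $H$, the set $Y$ is also disjoint from at least $m/4$ rows.

In the same way, there is an $F'$ such that $Y':=Y^{\rho'}_{F'}$ contains at least $m/4$ columns and is disjoint from at least $m/4$ columns. Consequently, each of $Y-Y'$, $Y'-Y$ and $Y\cap Y'$ contains at least $m^2/16$ positions of $U_j$.

Now consider $Y'':=Y^{\rho'}_F$. By Lemma 3.1(ii), applied to $\rho'$, one of the following holds:

- $Y''\subseteq Y'$, and then $Y-Y'\subseteq Y-Y''$;
- $Y'\subseteq Y''$, and then $Y'-Y\subseteq Y''-Y$;
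- $Y'\cap Y''=\emptyset$, and then $Y\cap Y'\subseteq Y-Y''$.

Thus $(F,\rho_F,\rho'_F)$ or $(F,\rho'_F,\rho_F)$ is discordant. As $\pi\in R(F,\rho_F)\cap R(F,\rho'_F)$, this proves (5).

**Step 3: A good run separates most pairs of rows.** A set *separates* two rows if it contains one and is disjoint from the other. Let $\rho$ be $j$-good. We claim that, of the $m^2$ pairs formed by a row $L$ of $A$ and a row $L'$ of $B$, all but at most $2dm$ are separated by some $Y^\rho_F$ with $F\in\mathcal F^*$.

For any row $L$, the sets $F$ with $L\subseteq Y^\rho_F$ form a non-empty chain in $\mathcal F^*$, by Lemma 3.1(ii). Let $F(L)$ be its smallest member. Discard the pair $(L,L')$ if the transition of $\rho$ at $F(L)$ breaks $L'$, or if that at $F(L')$ breaks $L$. This discards at most $2dm$ pairs.

For a remaining pair, either $L'$ is disjoint from $Y^\rho_{F(L)}$, so that the pair is separated, or $F(L')\subsetneq F(L)$. By symmetry, the pair is separated or $F(L)\subsetneq F(L')$. The two proper inclusions cannot both hold, which proves the claim.

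**Step 4: Reduction to rectangles.** Let $\omega$ consist of the following independent, uniformly chosen data:

- a row $L$ of $A$ and a row $L'$ of $B$;
- entries for all other rows of $A$ and $B$, each row being even;
- matrices $U_1,\dots,U_N$ with even rows and columns.

For every $(a,b)\in\mathcal A\times\mathcal B$, there is exactly one way to fill $L$ and $L'$ so that both are even and the column parities are given by $a$ and $b$. Call the resulting point $x_\omega(a,b)$. For fixed $\omega$, its entries in $L$ depend only on $a$, those in $L'$ depend only on $b$, and all others are constant. If $(a,b)$ is drawn from $\nu_j$ independently of $\omega$, then $x_\omega(a,b)$ has distribution $\mu_j$ for every choice of $(L,L')$. In particular, it is independent of $(L,L')$.

Let $G_j(F,q)$ be the set of all $x(\rho)$ such that $\rho$ is $j$-good and $\rho_F=q$. Put
$$W_j^\omega:=\bigcup_{(F,q)}\{(a,b)\mid x_\omega(a,b)\in G_j(F,q)\},$$
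where the union is over all $F\in\mathcal F^*$ and $q\in P_F$ for which $Y(F,q)$ separates $L$ and $L'$.

Splicing two $j$-good runs gives a $j$-good run. By Lemma 3.1(i), if one of these sets $G_j(F,q)$ contains $x_\omega(a,b)$ and $x_\omega(a',b')$, it therefore contains $x_\omega(a,b')$ and $x_\omega(a',b)$ as well. So $W_j^\omega$ is a union of at most $S<2^d$ rectangles.

Fix one $j$-good run for each point of $G_j$. Step 3 and the independence noted above give
$$\mu_j(G_j)\ \le\ \mathbb E_\omega\,\nu_j(W_j^\omega)+2d/m. \tag{6}$$

Suppose that the part $U$ of $\omega$ is not exceptional. By (5), no pair $(a,b)$ lies in more than $K$ of the sets $W_j^\omega$. We may thus apply Proposition 4.3 with $\varepsilon:=\lambda d/m$. We have $\varepsilon^2\ell/12=(\gamma+2)N^3d^2$ and $\log\ell\le N^3+2d\le N^3d^2$. Hence $\eta\le2^{-N^3d^2}\le1/m$, and
$$\frac1N\sum_{j=1}^N\nu_j(W_j^\omega)\ \le\ \frac KN+\frac{\lambda d+1}{m}. \tag{7}$$
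Averaging (3) and (6) over $j$, and using (4) and (7), we obtain
$$\mu(X')\ \le\ \frac KN+\frac{(\lambda+2)d+3}{m}\ \le\ \frac KN+\frac{(\lambda+64)d}{m}.$$
This completes the proof. ∎

**Corollary 6.2** *Fix $1\le K<N$, and let $m\to\infty$. Then each $X_j$ has embedding complexity $O(n^{5/3})$ in the plain rewriting, and*
$$\operatorname{embc}_K(X)=2^{\Theta(n^{1/3})},\qquad\operatorname{embc}_N(X)=O(n^{5/3}).$$
*Moreover, $X'\subseteq X$ and $\operatorname{embc}_K(X')=2^{o(n^{1/3})}$ imply $\mu(X')\le K/N+o(1)$, and the value $K/N$ is attained with complexity $O(n^{5/3})$.*

*Proof:* We have $n=\Theta(m^3)$ and $r=\Theta(m^2)$. Theorem 6.1 gives the bound on $\mu(X')$. For $X'=X$, it gives $\operatorname{embc}_K(X)\ge2^{m/(\kappa N)}/m$. The remaining assertions follow from Proposition 5.1. ∎

The cases $N=2$ and $N=K+1$ are the results announced in the introduction.

**Remark 6.3** Since $\kappa$ is absolute, $N$ may grow. For $N=m$ we have $n=\Theta(m^7)$, and the problem is still solved by a dynamic program of polynomial size. Yet every subspace with polynomial $\operatorname{embc}_1$ contains the optimum with probability only $O(n^{-1/7}\log n)$, and $\operatorname{embc}_K(X)=2^{\Theta(n^{1/7})}$ for all $K\le m/2$.

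**Remark 6.4** The example can be realized within the general Steiner problem of [7, Section 5]. There, each hyperedge selects a collection of its non-empty subsets at a price, and the selected sets must form a connected system.

For each pair $(j,h)$, the proof of Proposition 5.1 gives a deterministic branching program with $O(n)$ nodes. Let these programs share one accepting and one rejecting sink. For each $v\in V$, form a hyperedge from the end points of the arcs that leave the nodes reading $v$. Give it two selections of finite price: the arcs followed when $x_v=0$, at price $0$, and those followed when $x_v=1$, at price $c_v$. One further hyperedge is forced to select two sets, the first consisting of the accepting sink and the second of the rejecting sink and all start nodes.

The selected arcs lead from every node to exactly one sink. So the system is connected if and only if some program accepts $x$, that is, if and only if $x\in X$. Theorem 6.1 thus applies to the finite-price solutions of a family of general Steiner instances on one hypergraph of polynomial size.

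**Remark 6.5** Two questions remain open. Our examples have $N=O(n^{1/4})$, so they say nothing about larger multiplicities, and we do not know whether polynomial multiplicity always suffices to simulate a DNNF with polynomial overhead. We also do not know whether a union of two sets of polynomial embedding complexity can have $\operatorname{embc}_1=2^{\Omega(n)}$.
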